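\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sign}{\operatorname{sign}}

\title{Bilevel hyperparameter optimization versus grid search for support vector classification: a sharp bound and extremal examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bilevel optimization treats the regularization parameter $C$ of support vector classification (SVC) as a continuous variable, and it has been reported to give smaller test errors than grid search. We determine how large this gain can be for linear $l_1$-loss SVC without bias term, when the data are sampled independently and the bilevel cross-validation problem is solved globally. Fix a grid of ratio $q$ and a law of the feature directions with a positive density. For large samples, the worst-case gain in the test error of the fold classifiers equals the largest mass of a double wedge of an explicit angle. For Gaussian directions with condition number $\kappa$, this mass is $\frac2\pi\arctan\big(\sqrt\kappa\tanh\frac{\ln q}{8}\big)$. In an explicit range of $q$ and $\kappa$, it is approached by exactly Gaussian features with suitably chosen labels. For isotropic features and the grid of powers of ten, it is $17.4$ percentage points. Without assumptions on the distribution, sampling noise does not limit the gain. At a sample size depending only on $\varepsilon$ and the number of folds, every method with a finite budget of evaluations of the cross-validation error has test error at least $1-\varepsilon$ on some distribution in $\R^3$, while every global bilevel solution has test error at most $\varepsilon$. This holds with probability at least $1-\varepsilon$, before and after retraining. If the norms of the data points carry log-normal noise of fixed variance, then order $\sqrt m$ grid points per decade are sufficient, and in the worst case necessary, to compete with the best fixed $C$ on $m$ training points.
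\end{abstract}

\section{Introduction}

The accuracy of support vector classification (SVC) \cite{cortes} depends on a regularization hyperparameter $C$, which is usually chosen by comparing cross-validation errors on a geometric grid. Bennett et al.\ \cite{bennett} and Kunapuli et al.\ \cite{kunapuli} propose to drop the grid and to treat cross-validation as a bilevel program. Li, Li and Zemkoho \cite{llz} study the basic case, in which $C$ is the only hyperparameter and the upper level counts misclassified validation points. They pass to a mathematical program with equilibrium constraints and apply a global relaxation method. On each of their twelve data sets, the resulting test error is at most that of grid search over $\{10^{-4},\dots,10^4\}$. The gain ranges from $0$ to $7.69$ percentage points.

Later work concentrates on solving the bilevel program. Qian et al.\ \cite{qian} and Wang et al.\ \cite{wlz} design Newton-type methods, and Li et al.\ \cite{cq} examine the constraint qualifications. Sharma \cite{sharma} shows that the analogous problem for the Lasso is NP-complete. For an empirical comparison of search methods, we refer to \cite{wainer}.

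Another line of work asks how finely $C$ must be discretized. Giesen et al.\ \cite{giesen} and Ndiaye et al.\ \cite{ndiaye} bound the number of values needed to approximate the training objective. Shibagaki et al.\ \cite{shibagaki}, as well as \cite{ndiaye}, certify the validation error of a given data set, with step sizes that depend on its margins. Steinwart and Christmann \cite[Section 6.5]{steinwart} show that polynomially many values preserve their learning rates. G\"artner et al.\ \cite{gaertner} construct a training set whose regularization path has exponentially many bends. We know of no earlier result that determines how much misclassification probability a grid can lose on randomly sampled data.

This leaves open how far the gain reported in \cite{llz} could be increased by solving the bilevel program perfectly. There are two reasons to expect a small answer. A regular feature distribution should give a slowly moving classifier. Moreover, resampling $m$ points changes the effective value of $C$ by a relative amount of order $m^{-1/2}$, which should blur all finer structure.

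Our results are the following. Firstly, we find the exact large-sample worst-case gain, measured on the fold classifiers, for every grid and every law of the feature directions with a positive density (Theorems \ref{upper} and \ref{sharp}(a)). Secondly, for a range of grids and covariances, we show that the labels alone can force this worst case on exactly Gaussian features (Theorem \ref{sharp}(b)). Thirdly, we show that the blurring argument is false in general. At a fixed sample size, no finite number of evaluations of the cross-validation error can replace a global bilevel solution (Theorem \ref{needle}). Finally, under log-normal noise in the norms, we show that $m^{-1/2}$ is the correct resolution for competing with the best fixed $C$ (Theorem \ref{noise}).

The upper bound in Theorem \ref{upper} is a short consequence of an inequality known from safe screening \cite{wwy,shibagaki}. The main work lies in the examples. They use two ideas from elsewhere. Rare points of large norm can steer a convex loss, as in \cite{long,diak}, and an SVC solution can be made to walk along a polygon, as in \cite{gaertner}.

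Section \ref{sec2} introduces the two methods. Section \ref{sec3} bounds the gain, and Section \ref{sec4} shows that the bound is sharp. Section \ref{sec5} treats a fixed sample size. Section \ref{sec6} gives numerical values of the bound, and Section \ref{sec7} concludes.

\medskip
\noindent{\bf Notations.} We write $u\cdot v$ for the Euclidean inner product, $\|u\|$ for the norm and $\angle(u,v)$ for the angle. The coordinate vectors are $e_i$, and $a_+=\max\{a,0\}$. The subdifferential of a convex function $f$ is $\partial f$. The logarithmic measure of $X\subset(0,\infty)$ is $\int_X dC/C$.

\section{Bilevel cross-validation and grid search}\label{sec2}

We first describe the two methods and then collect the facts that we need about the training problem.

\subsection{The model and the gain}

Let $(x,y)\in\R^n\times\{\pm1\}$ have distribution $P$, and put $z=yx$. The test error of $w\in\R^n$ is $\err(w)=P(z\cdot w<0)$. For a training set $z_1,z_2,\dots$ and $C>0$, the lower-level solution is
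\begin{equation}\label{lower}
w(C)=\operatorname*{argmin}_{w\in\R^n}\ \frac12\|w\|^2+C\sum_i(1-z_i\cdot w)_+ .
\end{equation}
We draw $Tm_1$ independent points from $P$ and split them into $T\ge2$ folds of size $m_1$. The \emph{fold classifier} $w^t(C)$ solves \eqref{lower} on the $m_2=(T-1)m_1$ points outside fold $t$. The cross-validation error and the quantity that it estimates are
\[
\widehat E(C)=\frac1{Tm_1}\sum_{t=1}^T\#\{i\text{ in fold }t:\ z_i\cdot w^t(C)<0\},
\qquad
E(C)=\frac1T\sum_{t=1}^T\err(w^t(C)).
\]

Fix $0<C_-<C_+$. The bilevel problem of \cite{llz}, restricted to this range, is
\begin{equation}\label{bilevel}
\min\ \widehat E(C)\quad\text{s.t.}\quad C_-\le C\le C_+ .
\end{equation}
The value $C=0$ has to be excluded, since it gives $w^t=0$ and $\widehat E=0$ for all data. A \emph{grid} is a finite set $G\subset[C_-,C_+]$ containing both endpoints. Its \emph{ratio} $q$ is the largest quotient of two neighboring points, and we fix a \emph{widest gap}, an open interval between two such points. Let $C_B$ be any global solution of \eqref{bilevel}, and let $C_G$ be any minimizer of $\widehat E$ on $G$. The \emph{gain} is $E(C_G)-E(C_B)$.

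The \emph{retrained classifier} with factor $\gamma>0$ solves \eqref{lower} on all $Tm_1$ points with $\gamma C$ in place of $C$. The factor used in \cite{llz} is $T/(T-1)$.

\subsection{Some properties of the regularization path}

\begin{proposition}\label{basic}
The following statements hold for every training set.
\begin{itemize}
\item[\rm(a)] We have $w=w(C)$ if and only if $w=\sum_i\alpha_iz_i$ for multipliers $\alpha_i\in[0,C]$ with $\alpha_i=C$ when $z_i\cdot w<1$ and $\alpha_i=0$ when $z_i\cdot w>1$.
\item[\rm(b)] If all features are multiplied by $\rho>0$, then the solution at $C$ becomes $w(\rho^2C)/\rho$.
\item[\rm(c)] For $r>0$, either $w(C)=w(rC)=0$, or both are nonzero and
$\cos\angle(w(C),w(rC))\ge 2\sqrt r/(1+r)$.
\end{itemize}
\end{proposition}

\begin{proof}
Part (a) is the optimality condition, and (b) is a change of variables. For (c), put $w=w(C)$ and $w'=w(rC)$. The total loss has subgradients $-w/C$ at $w$ and $-w'/(rC)$ at $w'$. Monotonicity gives $(rw-w')\cdot(w'-w)\ge0$, which is the screening inequality mentioned in the introduction. Hence
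\[
(1+r)\,w\cdot w'\ge r\|w\|^2+\|w'\|^2\ge2\sqrt r\,\|w\|\|w'\|.\qedhere
\]
\end{proof}

\section{An upper bound on the gain}\label{sec3}

In this section and the next, $n\ge2$ and $x\ne0$ almost surely. The \emph{direction law} $\nu$ is the law of $x/\|x\|$. Define $s>1$ and $\varphi\in(0,\pi/2)$ by
\begin{equation}\label{phi}
s=q^{1/4},\qquad \cos\varphi=\frac{2s}{1+s^2},\qquad\text{so that}\qquad
\tan\frac\varphi2=\frac{s-1}{s+1}=\tanh\frac{\ln q}8 .
\end{equation}
Two classifiers $u,v$ disagree on the double wedge $Z(u,v)=\{x:\sign(u\cdot x)\ne\sign(v\cdot x)\}$. Put
\[
D_\nu(\psi)=\sup\{\nu(Z(u,v)):\ \angle(u,v)\le\psi\}.
\]
Whatever the labels are, we have
\begin{equation}\label{modulus}
|\err(u)-\err(v)|\le D_\nu(\angle(u,v)).
\end{equation}

\begin{theorem}\label{upper}
For every sample, $\min_GE\le\inf_{[C_-,C_+]}E+D_\nu(\varphi)$. For $\delta\in(0,1)$, with probability at least $1-\delta$,
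\[
E(C_G)-E(C_B)\le D_\nu(\varphi)+\sqrt{\frac{2\ln(2T|G|/\delta)}{m_1}} .
\]
\end{theorem}

\begin{proof}
Every $C\in[C_-,C_+]$ is within a factor $s^2$ of some $C'\in G$. By Proposition \ref{basic}(c), the classifiers $w^t(C)$ and $w^t(C')$ coincide or form an angle of at most $\varphi$. So \eqref{modulus} gives the first claim.

For the second, condition on the training set of a fold and apply Hoeffding's inequality at each grid point. By a union bound, with probability at least $1-\delta$ we have $|\widehat E-E|\le d$ on $G$, where $d=\sqrt{\ln(2T|G|/\delta)/(2m_1)}$. Then $E(C_G)\le\min_GE+2d$.
\end{proof}

For Gaussian directions, $D_\nu$ is given by a form of Wielandt's inequality \cite[Section 7.4]{horn}. We include the short proof.

\begin{proposition}\label{wielandt}
Let $\nu$ be the direction law of $N(0,\Sigma)$, where $\Sigma$ is positive definite with condition number $\kappa$. Then
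\[
D_\nu(\varphi)=\Gamma(q,\kappa):=\frac2\pi\arctan\Big(\sqrt\kappa\,\tanh\frac{\ln q}8\Big).
\]
\end{proposition}

\begin{proof}
Let $u,v$ be unit vectors at an angle $\psi\in(0,\varphi]$. Then $\nu(Z(u,v))=\theta/\pi$, where $\theta$ is their angle in the inner product $\langle u,v\rangle_\Sigma=u\cdot\Sigma v$. After scaling, this inner product is given on their span by $I+(\kappa'-1)ee^\top$, with $\|e\|=1$ and $1\le\kappa'\le\kappa$. The Cauchy--Schwarz inequality yields $\|u\|_\Sigma\|v\|_\Sigma\ge1+(\kappa'-1)|u\cdot e||v\cdot e|$. Therefore
\[
\tan\frac\theta2=\frac{\sqrt{\kappa'}\sin\psi}{\|u\|_\Sigma\|v\|_\Sigma+\langle u,v\rangle_\Sigma}
\le\frac{\sqrt\kappa\sin\psi}{1+\cos\psi}\le\sqrt\kappa\tan\frac\varphi2 .
\]
Choose coordinates in which $\Sigma$ is diagonal, with its smallest entry first and its largest entry second. Then equality holds for
\begin{equation}\label{uv}
u=\cos\tfrac\varphi2\,e_1-\sin\tfrac\varphi2\,e_2,\qquad v=\cos\tfrac\varphi2\,e_1+\sin\tfrac\varphi2\,e_2 .
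\end{equation}
\end{proof}

\section{Sharpness of the bound}\label{sec4}

The proof has three steps. We construct a convex function whose regularization path turns by the full angle $\varphi$ and back inside one gap (Proposition \ref{path}). We show that this path is stable (Lemma \ref{stable}). We then approximate the function by an expected hinge loss, first by choosing norms and labels (Lemma \ref{norms}) and then by choosing labels only (Lemma \ref{labels}).

\subsection{An extremal regularization path}

Let $u,v$ be unit vectors with $\angle(u,v)=\varphi$. Put
\[
\bar w_1=\frac us,\quad \bar w_2=v,\quad \bar w_3=su,\qquad
\lambda_1=\lambda_2=\frac{s^2-1}{s^2+1},\qquad
a_1=\frac{su-v}{\lambda_1},\quad a_2=\frac{v-u/s}{\lambda_2}.
\]
Let $a_3,\dots,a_{2n}$ be the vectors $(u\pm\vartheta e)/s$, where $e$ runs through an orthonormal basis of $u^\perp$, and let $\lambda_3=\dots=\lambda_{2n}=1$. Here $0<\vartheta<s-1$. By \eqref{phi},
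\begin{equation}\label{margins}
\big(a_j\cdot\bar w_1,\ a_j\cdot\bar w_2,\ a_j\cdot\bar w_3\big)=
\begin{cases}
(1,\ 1,\ s^2),& j=1,\\
(s^{-2},\ 1,\ 1),& j=2,\\
(s^{-2},\ \text{less than }1,\ 1),& j\ge3.
\end{cases}
\end{equation}
Define
\[
f(w)=-s\,u\cdot w+\sum_{j=1}^{2n}\lambda_j(a_j\cdot w-1)_+ .
\]
For a convex function $F:\R^n\to\R$ and $c>0$, let $w_F(c)$ minimize $\frac12\|w\|^2+cF(w)$. It is characterized by $w/c\in-\partial F(w)$.

\begin{proposition}\label{path}
The path $w_f$ lies in the triangle $W=\operatorname{conv}\{0,\bar w_2,\bar w_3\}$ and has the following form.
\begin{itemize}
\item[\rm(a)] For $c\le s^{-2}$, we have $w_f(c)=csu$.
\item[\rm(b)] On $[s^{-2},1]$ and on $[1,s^2]$ it is affine, with values $\bar w_1,\bar w_2,\bar w_3$ at $c=s^{-2},1,s^2$.
\item[\rm(c)] For $c\ge s^2$, we have $w_f(c)=\bar w_3$, which is the unique minimizer of $f$.
\end{itemize}
\end{proposition}

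\begin{proof}
We check the optimality condition using \eqref{margins}. In (a), all $a_j\cdot w\le1$, so $w/c=su\in-\partial f(w)$.

On the first interval in (b), $a_1\cdot w=1$ and the other products are at most $1$. So $-\partial f(w)$ contains the segment $[su,v]$. The vector $w/c$ lies on this segment, because it is a convex combination of its values at the two endpoints. On the second interval, $a_1\cdot w\ge1$, $a_2\cdot w=1$ and the other products are at most $1$. The same argument applies with the segment $[v,u/s]$.

Finally, $-\partial f(\bar w_3)$ contains $u/s-\sum_{j\ge3}t_ja_j$ for all $t_j\in[0,1]$. Equal values of the $t_j$ give the segment $[0,u/s]$, which contains $\bar w_3/c$ for $c\ge s^2$. The origin is obtained for $t_j=1/(2n-2)\in(0,1)$, and $a_3,\dots,a_{2n}$ span $\R^n$. So $0$ is an interior point of $\partial f(\bar w_3)$.
\end{proof}

\subsection{Three lemmas}

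\begin{lemma}\label{stable}
Let $U\supset W$ be bounded and open, and let $\varepsilon>0$. There is $\delta>0$ with the following property. If $F$ is convex and $F-f$ is within $\delta$ of a constant on $U$, then $\|w_F(c)-w_f(c)\|\le\varepsilon\|w_f(c)\|$ for all $c>0$.
\end{lemma}

\begin{proof}
Otherwise the conclusion fails for pairs $(F_k,c_k)$ with $F_k\to f$ uniformly on $U$ and $c_k\to c\in[0,\infty]$.

Suppose that $c>0$. The convex functions $F_k+\|\cdot\|^2/(2c_k)$ converge uniformly on $U$ to $f+\|\cdot\|^2/(2c)$. By Proposition \ref{path}, this limit has a unique minimizer, which is nonzero and lies in $U$. By convexity, both $w_{F_k}(c_k)$ and $w_f(c_k)$ converge to it, a contradiction.

Suppose that $c=0$. Since $f$ is affine near $0$, the subgradients of $F_k$ converge to $-su$ uniformly on a ball around $0$. Also $\|w_{F_k}(c_k)\|\le c_k\|g\|$ for every $g\in\partial F_k(0)$, so $w_{F_k}(c_k)\to0$. Hence $w_{F_k}(c_k)/c_k\to su$. This is again a contradiction, since $w_f(c_k)/c_k=su$ for large $k$.
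\end{proof}

\begin{definition}
Distributions $P_k$ with finite first moments \emph{imitate} $f$ if there are a bounded open set $U\supset W$ and numbers $p_k>0$ such that $p_k^{-1}\Ex_{P_k}(1-z\cdot w)_+$ converges to $f(w)$ uniformly on $U$, up to additive constants.
\end{definition}

We write $\err_k$ for the test error under $P_k$.

\begin{lemma}\label{norms}
Let $\nu$ have a positive density on the unit sphere. There are distributions $P_k$ with direction law $\nu$ that imitate $f$ and satisfy $\err_k(v)\to0$ and $\err_k(u)\to\nu(Z(u,v))$.
\end{lemma}

\begin{proof}
Put $a_0=-u/s$ and $\lambda_0=2n-3$. Then $\sum_{j=0}^{2n}\lambda_ja_j=su$, and $a_0\cdot w<1$ on a bounded open set $U\supset W$. Since $(1-t)_+=1-t+(t-1)_+$, the function $\sum_{j=0}^{2n}\lambda_j(1-a_j\cdot w)_+$ differs from $f$ by a constant on $U$.

For sufficiently small $p_k\le1/k$, there are disjoint subsets $B_j$ of the sphere, within distance $1/k$ of $a_j/\|a_j\|$, such that $\nu(B_j)=p_k\lambda_j$. Draw the direction of $x$ from $\nu$. If it falls in $B_j$, put $\|x\|=\|a_j\|$ and $y=1$. Otherwise put $\|x\|=p_k^2$ and $y=\sign(v\cdot x)$. The normalized expected loss is then within $O(1/k)$ of $f$ plus a constant on $U$. The label agrees with $\sign(v\cdot x)$ except with probability $O(1/k)$.
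\end{proof}

For Gaussian features the norms cannot be chosen. We place the vectors $a_j$ far in the tail and use the labels to cancel the effect of all other points.

\begin{lemma}\label{labels}
Let $\Sigma$ and $u,v$ be as in \eqref{uv}, and suppose that $\theta=\pi\Gamma(q,\kappa)$ satisfies
\begin{equation}\label{range}
\theta<\frac\pi3\qquad\text{and}\qquad\cos\theta>\sinh\frac{\ln q}4 .
\end{equation}
For small $\vartheta$, there are distributions $P_k$ that imitate $f$, under which $x$ is centered Gaussian with covariance proportional to $\Sigma$, and for which $\err_k(u)-\err_k(v)\to\Gamma(q,\kappa)$.
\end{lemma}

\begin{proof}
Scale $\Sigma$ so that $\|u\|_\Sigma=\|v\|_\Sigma=1$, and let $\|x\|_*=\|\Sigma^{-1/2}x\|$ be the dual norm. In the $\Sigma$-geometry, $u$ and $v$ form the angle $\theta$.

\emph{Step 1: two radii.} By \eqref{margins}, $1/\|a_1\|_*$ is the $\Sigma$-distance from $0$ to the line through $\bar w_1$ and $\bar w_2$. Likewise, $a_2$ corresponds to the line through $\bar w_2$ and $\bar w_3$. Thus
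\[
\|a_1\|_*=r_1:=\frac{\sqrt{1+s^2-2s\cos\theta}}{\sin\theta},\qquad\|a_2\|_*=\frac{r_1}s .
\]
Since $u/s=(a_1+a_2)/(1+s^2)$, we have $\|a_j\|_*\le r_1$ for all $j\ge1$ when $\vartheta$ is small.

The vectors $\bar w_2$ and $-\bar w_3$ form an obtuse $\Sigma$-angle. So the segment between them has $\Sigma$-distance $1/r_0$ from $0$, where
\[
r_0=\frac{\sqrt{1+s^2+2s\cos\theta}}{s\sin\theta}.
\]
The inequality $r_1<r_0$ is equivalent to $2s\cos\theta>s^2-1$, which is the second condition in \eqref{range}. Fix $r_1<r'<r<r_0$.

Suppose that $\|x\|_*\le r$. We claim that some $y\in\{\pm1\}$ gives $yx\cdot w\le r/r_0$ on $W$. Otherwise one of $\pm x$ has product larger than $r/r_0$ with both $\bar w_2$ and $-\bar w_3$. It then has such a product with a vector of $\Sigma$-norm $1/r_0$, which is impossible. Call such a label \emph{neutral}. There is a bounded open set $U\supset W$ on which $yx\cdot w<1$ for all these neutrally labeled points.

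\emph{Step 2: the labels.} Let $x=\Sigma^{1/2}g/k$ with $g\sim N(0,I_n)$, and put $p_k=\exp(-r'^2k^2/2)$. The ball $\|x-a_j\|_*\le1/k$ has probability at least a constant times $\exp(-(r_1k+1)^2/2)$. So for large $k$ these balls contain disjoint sets $B_j$ of probability $p_k\lambda_j$, $j=1,\dots,2n$.

Let $Q$ be a fixed closed $\|\cdot\|_*$-ball around $0$ that contains no $a_j$ and satisfies $|x\cdot w|<1$ for $x\in Q$ and $w\in U$. Up to a null set, $Z=Z(u,v)$ is the event $|g_1|<|g_2|\tan(\theta/2)$. We assign labels as follows.
\begin{itemize}
\item On the sets $B_j$, and for $\|x\|_*>r$, put $y=1$.
\item On $Q\cap Z$, put $y=\sign(v\cdot x)=\sign(g_2)$.
\item On $Q\setminus Z$, draw $y$ with conditional mean $\sum_{i=1}^nh_i\sign(g_i)$.
\item Everywhere else, use a neutral label.
\end{itemize}
We choose the numbers $h_i$ so that $\Ex z=p_ksu$, that is, $\Ex[yg]=kp_ks\Sigma^{-1/2}u$. By symmetry,
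\[
\Ex[yg_i;Q\setminus Z]=h_i\,\Ex[|g_i|;Q\setminus Z],
\]
so this equation determines each $h_i$. As $k\to\infty$, the required value of $\Ex[yg]$ and the contribution from outside $Q$ tend to $0$. In polar coordinates one finds $\Ex[|g_2|;Z]=\sin(\theta/2)\,\Ex|g_2|$. Hence
\[
h_2\to-\frac{\sin(\theta/2)}{1-\sin(\theta/2)},\qquad h_i\to0\quad(i\ne2).
\]
Since $\theta<\pi/3$, we have $\sum_i|h_i|<1$ for large $k$, and the labels are well defined.

\emph{Step 3: the loss.} We have
\[
\Ex(1-z\cdot w)_+=1-p_ks\,u\cdot w+\Ex(z\cdot w-1)_+ .
\]
For $w\in U$, only the sets $B_j$ and the tail $\|x\|_*>r$ contribute to the last term. The set $B_j$ contributes $p_k\lambda_j(a_j\cdot w-1)_++O(p_k/k)$. The tail contributes $o(p_k)$, because $r>r'$. So the $P_k$ imitate $f$. Finally, $u$ and $v$ agree outside $Z$, the classifier $v$ is correct on $Q\cap Z$, and $P_k(Q)\to1$. Thus $\err_k(u)-\err_k(v)\to\theta/\pi$.
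\end{proof}

\subsection{The main result}

\begin{theorem}\label{sharp}
Fix $n\ge2$, $T\ge2$, a grid of ratio $q$ and $\varepsilon>0$. In each case below there is a distribution such that, after the features are multiplied by a constant depending on $m_1$, the stated inequalities hold with probability tending to $1$ as $m_1\to\infty$. They hold for every global solution $C_B$ and every $C>0$ outside the widest gap, in particular for $C=C_G$.
\begin{itemize}
\item[\rm(a)] The direction law is any prescribed $\nu$ with a positive density, and
\[
E(C_B)\le\varepsilon,\qquad E(C)\ge D_\nu(\varphi)-\varepsilon .
\]
\item[\rm(b)] The features are centered Gaussian with covariance proportional to any prescribed positive definite $\Sigma$ satisfying \eqref{range}, and
\[
E(C)-E(C_B)\ge\Gamma(q,\kappa)-\varepsilon .
\]
\end{itemize}
\end{theorem}

\begin{proof}
In (a), $\nu(Z(u,v))$ is continuous in $(u,v)$, and it grows when $v$ is rotated away from $u$ in their plane. So $D_\nu(\varphi)$ is attained by unit vectors at the angle $\varphi$, to which we apply Lemma \ref{norms}. In (b), we apply Lemma \ref{labels}. In both cases the direction law $\nu$ does not depend on $k$, and $D_\nu(\psi)\to0$ as $\psi\to0$. Choose $\psi\in(0,\pi/2)$ with $D_\nu(\psi)\le\varepsilon/4$. Let $\delta$ be given by Lemma \ref{stable} for the relative accuracy $\sin\psi$.

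Fix $k$ so that the normalized expected loss is within $\delta/2$ of $f$ plus a constant on $U$, and the error limits in the relevant lemma hold to within $\varepsilon/4$. Put
\[
F_t(w)=\frac1{p_km_2}\sum_{i\text{ outside fold }t}(1-z_i\cdot w)_+ .
\]
The summands have integrable Lipschitz constants, so the law of large numbers holds uniformly on $U$. With probability tending to $1$, Lemma \ref{stable} therefore applies to every $F_t$.

Let $C_*$ be the geometric midpoint of the widest gap, and multiply the features by $(C_*p_km_2)^{-1/2}$. By Proposition \ref{basic}(b), $w^t(C)$ is then a positive multiple of $w_{F_t}(C/C_*)$. The gap corresponds to $C/C_*\in(s^{-2},s^2)$. Proposition \ref{path} gives $\angle(w^t(C_*),v)\le\psi$, and $\angle(w^t(C),u)\le\psi$ for all $C$ outside the gap. By \eqref{modulus},
\[
E(C_*)\le\err_k(v)+\varepsilon/4,\qquad E(C)\ge\err_k(u)-\varepsilon/4 .
\]
Empirical frequencies of halfspaces in $\R^n$ converge uniformly to their probabilities \cite{vc}. Hence $\sup_C|\widehat E(C)-E(C)|\to0$ in probability. So $E(C_B)\le E(C_*)+\varepsilon/4$ with probability tending to $1$, and both claims follow.
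\end{proof}

\begin{remark}
The same proof covers the retrained classifier with $\gamma=(T-1)/T$, which keeps the product of $C$ and the training size fixed. We do not claim this for the factor $T/(T-1)$.
\end{remark}

\begin{remark}
For Gaussian features, the factor $\sqrt\kappa$ does not occur with the squared loss. Its population path is $w(c)=2c(I+2c\Sigma)^{-1}\Ex z$. Thus $w(c')=Aw(c)$, where $A$ is symmetric, commutes with $\Sigma$, and has eigenvalues between $1$ and $c'/c$. By the Kantorovich inequality \cite[Section 7.4]{horn}, the $\Sigma$-angle to the classifier at the nearest grid point is at most $\varphi$. The grid then loses at most $\Gamma(q,1)$, whatever $\kappa$ is.
\end{remark}

\section{The gain at a fixed sample size}\label{sec5}

In Theorem \ref{sharp}, the sample size is chosen after the grid. We now reverse this order and also allow adaptive methods.

\begin{definition}
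A \emph{search method with budget $B$} evaluates $\widehat E$ at no more than $B$ points of $[C_-,C_+]$ and then returns some $C>0$. It may be adaptive and randomized, but it has no other access to the data.
\end{definition}

This includes grid search, random search and Bayesian optimization of $\widehat E$. In our example, the relevant signs of the classifier are governed by the product $kC$, where $k$ is the number of copies of one rare point. Sampling changes $k$, but $k$ remains an integer. So arbitrarily narrow windows of good values survive if they are repeated at integer multiples.

\subsection{A path with prescribed signs}

\begin{lemma}\label{gadget}
Let $0=\tau_0<\tau_1<\dots<\tau_L$, let $\omega_1,\dots,\omega_L\in\{-1,1,3\}$ with $\omega_L=-1$, and let $N,m$ be positive integers. There are vectors $a_0,\dots,a_L,d,b_1,b_2,b_3\in\R^3$ and $\beta>0$ with the following property. Take any training set of at most $m$ points that consists of these vectors, contains each of them, and contains $d$ exactly $k\le N$ times. Put $w=w(C)$ and $\tau=k\beta C$.
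\begin{itemize}
\item[\rm(a)] For every $C>0$, we have $b_1\cdot w<0$ unless $\tau\in(\tau_{j-1},\tau_{j+1})$ for some $j$ with $\omega_j>0$.
\item[\rm(b)] Let $\tau\in[\tau_j,\tau_{j+1}]$ with $1\le j<L$. Then $d\cdot w$ and all $a_i\cdot w$ are positive. The products $b_1\cdot w$, $b_2\cdot w$, $b_3\cdot w$ have the signs of $\omega$, $\omega-2$, $-\omega$, for a number $\omega$ within $1/2$ of the interval spanned by $\omega_j$ and $\omega_{j+1}$. If $\tau=\tau_j$, then $|\omega-\omega_j|\le1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: a polygon.} Define $\xi_j\ge1$ by $\xi_j-\xi_j^{-3}=\tau_j$, and put
\[
p^j=\Big(\xi_j,\frac1{\xi_j}\Big),\qquad h_j=\Big(\frac1{2\xi_j},\frac{\xi_j}2\Big),\qquad
K=\{p\in\R^2:\ h_j\cdot p\ge1,\ j=0,\dots,L\}.
\]
The line $h_j\cdot p=1$ is tangent to the hyperbola $p_1p_2=1$ at $p^j$. So the boundary of $K$ is the graph of a decreasing convex function, and $p^j$ lies in the relative interior of its $j$-th edge. For $0<j<L$, the abscissae of this edge form a compact subset of $(\xi_{j-1},\xi_{j+1})$.

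Let $\Pi(\tau)$ be the projection of $\tau e_1$ onto $K$. Since $p^j=\tau_je_1+2\xi_j^{-2}h_j$, we have $\Pi(\tau_j)=p^j$. Projections are monotone, so the first coordinate $\Pi_1(\tau)$ is nondecreasing. For $\tau\le\tau_L$, the point $\tau e_1$ lies outside $K$, so $\Pi(\tau)$ lies on the boundary. Thus, for $\tau\in[\tau_j,\tau_{j+1}]$, only the constraints $j$ and $j+1$ can be tight at $\Pi(\tau)$, and $1/\xi_L\le\Pi_2(\tau)\le1$.

\emph{Step 2: the vectors.} Put $\omega_0=-3m\xi_L$ and
\[
a_j=\big(h_j,\ \eta\omega_j\xi_j/2\big),\quad d=\beta e_1,\quad
b_1=\eta^2e_3,\quad b_2=\eta^2(e_3-2\eta e_2),\quad b_3=-m\eta^2e_3 .
\]
Choose $\beta$ so small that $\beta\xi_L<1$ and $8N\beta\le\tau_1$, and that $h_j\cdot p>1$ for all $j\ge1$ whenever $\|p-p^0\|\le9N\beta$. Then take $\eta>0$ sufficiently small. There are finitely many possible training sets, so it suffices to consider one.

\emph{Step 3: proof of {\rm(b)}.} Here $C$ ranges over a compact subset of $[8,\infty)$. Write $\Pi(\tau)=\tau e_1+\sum_iA_ih_i$, with $A_i\ge0$ supported on the tight constraints. The second coordinate gives $\sum_iA_i\le2<C$, and we have $0<\beta\Pi_1(\tau)<1$. By Proposition \ref{basic}(a), the solution for $\eta=0$ is $(\Pi(\tau),0)$.

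By strong convexity, $w\to(\Pi(\tau),0)$ uniformly as $\eta\to0$. This gives the positive products. It also shows that $a_i$ has multiplier zero unless $i\in\{j,j+1\}$, and unless $i=j$ when $\tau=\tau_j$. If $A_i$ now denotes the total multiplier of the copies of $a_i$, then
\[
w_2=\sum_iA_i\xi_i/2+O(\eta^3),\qquad w_3=\eta\sum_iA_i\omega_i\xi_i/2+O(\eta^2).
\]
Since $w_2$ is bounded away from $0$, the number $\omega=w_3/(\eta w_2)$ has the stated properties.

\emph{Step 4: reduction of {\rm(a)} to the plane.} Delete the third coordinate of all training points. Let $p$ solve the resulting planar problem, let $\alpha$ be any multiplier vector for it, and put $\Theta=\sum_i\alpha_iz_{i,3}$. It suffices to show that $\Theta<0$ for every such $\alpha$. Indeed, $-\Theta e_3$ is a subgradient of the objective in \eqref{lower} at $(p,0)$. Strong convexity then gives $\Theta w_3\ge\frac12\|w-(p,0)\|^2$. So either $w_3<0$ or $w=(p,0)$. In the latter case, the multipliers of $w$ would be planar multipliers with $\Theta=0$.

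Let $A_i$ be the total planar multiplier of the copies of $a_i$. Then
\begin{equation}\label{planar}
p=\sum_iA_ih_i+\tau'e_1-\tau''e_2,\qquad 0\le\tau'\le\tau,\qquad0\le\tau''\le2m\eta^3C .
\end{equation}
The planar part of $b_3$ is zero, so its multiplier is $C$. Hence $b_1,b_2,b_3$ together make a negative contribution to $\Theta$. It remains to show that $\sum_iA_i\omega_i\xi_i\le0$ when $\tau$ lies in none of the intervals in (a).

\emph{Step 5: proof of {\rm(a)}.} If $h_0\cdot p<1$, then $A_0\ge C$, and the choice of $\omega_0$ gives the claim. So let $h_0\cdot p\ge1$. We show that $A_j=0$ whenever $\omega_j>0$. Suppose instead that $\omega_j>0$ and $A_j>0$. Then $0<j<L$ and $h_j\cdot p\le1$.

First let $C<8$. If $A_i>0$, then $h_i\cdot p\le1\le h_i\cdot p^0$. So \eqref{planar} gives $(p-\tau'e_1+\tau''e_2)\cdot(p^0-p)\ge0$. Also $p^0\cdot(p-p^0)=2(h_0\cdot p-1)\ge0$. Adding these inequalities, we obtain
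\[
\|p-p^0\|\le\tau'+\tau''\le8N\beta+16m\eta^3\le9N\beta .
\]
By the choice of $\beta$, this contradicts $h_j\cdot p\le1$.

Now let $C\ge8$. By \eqref{planar}, $p_1\ge\tau'\ge0$, so $h_j\cdot p\le1$ implies $p_2\le2$. The second coordinate of \eqref{planar} then gives $\sum_iA_i\le4+4m\eta^3C<C$. Thus $p\in K$, and $p$ is the projection of $\tau'e_1-\tau''e_2$ onto $K$. It lies on the $j$-th edge, so $p_1\le\xi_L$ and $\beta p_1<1$. Consequently $\tau=\tau'\le\xi_L$, which gives $C\le\xi_L/\beta$ and $\tau''=O(\eta^3)$. Since $\|p-\Pi(\tau)\|\le\tau''$, we get $\Pi_1(\tau)\in(\xi_{j-1},\xi_{j+1})$ for small $\eta$. By monotonicity, $\tau\in(\tau_{j-1},\tau_{j+1})$, which was excluded.
\end{proof}

\subsection{No finite budget suffices}

\begin{theorem}\label{needle}
For $T\ge2$ and $\varepsilon\in(0,1/2)$ there is $m_0=m_0(T,\varepsilon)$ with the following property. Let $m_1\ge m_0$, $\gamma>0$, a range $[C_-,C_+]$ and a search method with any finite budget $B$ be given. Then there is a finitely supported distribution on $\R^3\times\{\pm1\}$ such that the following statements hold together with probability at least $1-\varepsilon$.
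\begin{itemize}
\item[\rm(a)] At every global solution of \eqref{bilevel}, all fold classifiers and the retrained classifier have test error at most $\varepsilon$.
\item[\rm(b)] At the value returned by the search method, they all have test error at least $1-\varepsilon$.
\item[\rm(c)] They also have test error at least $1-\varepsilon$ at every $C>0$ outside a deterministic set of logarithmic measure at most $1/(B+1)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the distribution.} Put $\Lambda=\ln(4T/\varepsilon)$ and $N=\lceil4T\Lambda/\varepsilon\rceil$. Let
\[
S=\{1,\dots,N\},\qquad S'=S\cup\{\gamma kj/k':\ j,k,k'\in S\}.
\]
For $r\in S'$, put $I_r=[re^{-\delta},re^{\delta}]$ and $J_r=[re^{-2\delta},re^{2\delta}]$, where $\delta>0$ is so small that the $J_r$ are disjoint. We apply Lemma \ref{gadget} with $m=Tm_1$. Each $r\in S'$ contributes the nodes
\[
re^{-2\delta},\quad re^{-\delta},\quad r,\quad re^{\delta},\quad re^{2\delta}.
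\]
Their values $\omega_j$ are $-1,1,3,1,-1$ if $r\in S$, and $-1,1,1,1,-1$ otherwise. We add $\tau_0=0$ and two outer nodes $\tau_1,\tau_L$ with value $-1$, such that $(\tau_1,\tau_L)$ contains all $J_r$ and $[C_-/C_+,NC_+/C_-]$. There are at most $3+5(N+N^3)$ nodes, however small $\delta$ is.

Give $d$ the probability $\Lambda/m_1$, give $b_2$ and $b_3$ the probabilities $\varepsilon/4$ and $\varepsilon/8$, and divide $\varepsilon/4$ equally among the $a_j$. The remainder goes to $b_1$; it is at least $1-\varepsilon$ for large $m_0$. For a number $C_*\in[C_-,C_+]$ to be chosen, multiply all vectors by $(\beta C_*)^{-1/2}$. This defines the law of $z$. We take $y$ uniform and independent of $z$, and put $x=yz$. By Proposition \ref{basic}(b), Lemma \ref{gadget} now applies with $\tau=kC/C_*$.

Let $\mathcal A$ be the event that $d$ occurs at most $N$ times in total, and that each fold contains every vector and contains more copies of $b_2$ than of $b_3$. The first requirement fails with probability at most $\varepsilon/4$, by Markov's inequality. Some fold misses $d$ with probability at most $Te^{-\Lambda}=\varepsilon/4$. The other requirements fail with probability at most $\varepsilon/4$ once $m_1\ge m_0(T,\varepsilon)$. From now on we work on $\mathcal A$. Let $k_t\in S$ count the copies of $d$ outside fold $t$, and let $k\in S$ count them in the whole sample.

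\emph{Step 2: the bilevel solution.} For $C\in[C_-,C_+]$, Lemma \ref{gadget}(b) applies to each fold. If $\omega\ge2$, then exactly the copies of $b_3$ are misclassified. If $\omega<2$, then all copies of $b_2$ are misclassified, which is strictly worse. At $C=C_*$ we have $\tau=k_t\in S$, so $\omega\ge2$ in every fold. Hence the same holds at every global solution $C_B$. In particular, all fold classifiers at $C_B$ are correct on $b_1$.

The inequality $\omega\ge2$ in the first fold forces $k_1C_B/C_*\in I_j$ for some $j\in S$. The retrained classifier then has $\tau=\gamma kC_B/C_*\in I_r$ with $r=\gamma kj/k_1\in S'$. So it has $\omega\ge1/2$ and is also correct on $b_1$. This proves (a).

\emph{Step 3: all other values.} Put
\[
X=\bigcup_{r\in S'}\bigcup_{i\in S}\big(i^{-1}J_r\cup(\gamma i)^{-1}J_r\big).
\]
Its logarithmic measure is at most $8N|S'|\delta$. If $C\notin C_*X$, then Lemma \ref{gadget}(a) shows that all fold classifiers and the retrained classifier misclassify $b_1$. This proves (c) for small $\delta$.

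\emph{Step 4: the search method.} If $C\in[C_-,C_+]\setminus C_*X$, then $\omega<0$ in every fold. So $\widehat E(C)$ equals the fraction $\widehat E_0$ of copies of $b_1$ and $b_2$ in the sample. Choose $\ln C_*$ uniformly in $[\ln C_-,\ln C_+]$, independently of the types of the sample points and of the randomness of the method.

Consider the run in which every evaluation is answered by $\widehat E_0$. Its queries and its output are independent of $C_*$. The probability that one of them lies in $C_*X$ is therefore at most
\[
\frac{8(B+1)N|S'|\delta}{\ln(C_+/C_-)},
\]
which is at most $\varepsilon/4$ for small $\delta$. Some fixed $C_*$ then satisfies the same bound. If none of these points lies in $C_*X$ and $\mathcal A$ holds, then the true run coincides with this run, and (b) follows from Step 3. The total failure probability is at most $\varepsilon$.
\end{proof}

\subsection{The effect of noisy norms}

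Call a distribution \emph{$\sigma$-smoothed} if $x=e^{\sigma g}x'$, where $g\sim N(0,1)$ is independent of $(x',y)$. Put $R(C)=\Ex E(C)$. The next result compares values of $C$ that are fixed before sampling. It does not bound the gain of a data-dependent choice.

\begin{theorem}\label{noise}
Let $\sigma>0$.
\begin{itemize}
\item[\rm(a)] For every $\sigma$-smoothed distribution, in any dimension,
\[
\min_GR\le\inf_{[C_-,C_+]}R+\frac{m_2(\ln q)^2}{64\sigma^2}.
\]
\item[\rm(b)] For $\varepsilon\in(0,1/4)$ there is $M=M(\sigma,\varepsilon)$ with the following property. If $m_2\ge M^2$ and $\ln q\ge M/\sqrt{m_2}$, then some $\sigma$-smoothed distribution with $n=2$ satisfies $\inf_{[C_-,C_+]}R\le\varepsilon$ and $\min_GR\ge1/2-\varepsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The mean $\bar g$ of the noise variables of a training set is independent of the residuals $g_i-\bar g$. By Proposition \ref{basic}(b), $R(e^t)=\Ex\Psi(t+2\sigma\bar g)$ for a function $\Psi$ with values in $[0,1]$. The standard normal density $\phi$ satisfies $\int(\phi'')_+=2\phi(1)<1/2$. So the second derivative of $t\mapsto R(e^t)$ is at most $m_2/(8\sigma^2)$. On an interval of length at most $\ln q$, this function therefore falls below its chord by at most $m_2(\ln q)^2/(64\sigma^2)$.

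(b) Put $r=e^{\sigma g}$, $p=\varepsilon/4$ and $h(a)=p\,\Ex[r;\,ra<1]$. Then $h$ is smooth with $h'<0$ on $(0,\infty)$. Let $a(c)$ solve $a=ch(a)$, and put $\chi(c)=h(a(c))$. We have $\chi'<0$, so there is $c_0>0$ with
\[
|\chi(c)-\chi(1)|\ge c_0\min\{1,|\ln c|\}\qquad(c>0).
\]
Let $\Delta=M_1/\sqrt{m_2}$, with $M_1\le M$ to be chosen. Let $z=rz'$, where $z'$ is independent of $r$, equals $e_1$ and $\beta e_2$ with probability $p$ each, and equals
\[
\eta b_\pm,\qquad b_\pm=\big(\pm\beta h(0),\ \Delta\mp\chi(1)\big),
\]
with probability $1/2-p$ each. As before, $y$ is uniform and $x=yz$. Let $C_*$ be the geometric midpoint of the widest gap. After scaling the features, we may study the minimizer $w$ of $\frac12\|w\|^2+\frac c{m_2}\sum_i(1-z_i\cdot w)_+$ with $c=C/C_*$. Only the finitely many values $C\in G\cup\{C_*\}$ matter.

For $\eta=0$ the coordinates decouple. Let $\widehat h(a)$ be the sample mean of $r\mathbf 1\{z'=e_1,\ ra<1\}$. Strong convexity gives $|w_1/c-\chi(c)|\le|\widehat h(a(c))-h(a(c))|$. With probability tending to $1$ as $\beta\to0$, the number $w_2/(\beta c)$ is the sample mean of $r\mathbf 1\{z'=\beta e_2\}$, whose expectation is $h(0)$. Both sample means have variance at most $\Ex r^2/m_2$.

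Choose $M_1=M_1(\sigma,\varepsilon)$ large by Chebyshev's inequality, then $\beta$ small, and then $\eta>0$ small. For each of our values of $c$, with probability at least $1-\varepsilon/2$, both signs satisfy
\[
\Big|\frac{b_\pm\cdot w}{\beta c\,h(0)}-\big(\Delta\pm(\chi(c)-\chi(1))\big)\Big|<\Delta .
\]
At $c=1$ both products are then positive, so $R(C_*)\le2p+\varepsilon/2=\varepsilon$. Take $M=\max\{M_1,4M_1/c_0\}$. Every grid point has $|\ln c|\ge M/(2\sqrt{m_2})$, and hence $|\chi(c)-\chi(1)|\ge2\Delta$. One product is then negative, so $R(C)\ge(1-\varepsilon/2)(1/2-p)\ge1/2-\varepsilon$.
\end{proof}

\section{Numerical values of the bound}\label{sec6}

Table \ref{table} evaluates $\Gamma(q,\kappa)$; no experiments are involved. By Theorems \ref{upper} and \ref{sharp}(a), each entry is the large-sample worst-case gain for Gaussian directions. The bold entries satisfy \eqref{range}, so they are also the worst case for exactly Gaussian features. For $q\le6$, condition \eqref{range} reduces to $\Gamma(q,\kappa)<1/3$.

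\begin{table}[h]
\centering
\caption{The worst-case gain $\Gamma(q,\kappa)$ in percentage points.}\label{table}
\medskip
\begin{tabular}{lcccc}
\toprule
Grid ratio & $\kappa=1$ & $\kappa=3$ & $\kappa=10$ & $\kappa=100$\\
\midrule
$q=10$ & \textbf{17.4} & \textbf{28.8} & 46.2 & 78.2\\
$q=4$ & \textbf{10.8} & \textbf{18.4} & \textbf{31.6} & 66.4\\
$q=2$ & \textbf{5.5} & \textbf{9.5} & \textbf{17.0} & 45.4\\
$q=10^{1/10}$ & \textbf{1.8} & \textbf{3.2} & \textbf{5.8} & \textbf{17.8}\\
\bottomrule
\end{tabular}
\end{table}

The first row corresponds to the grid of \cite{llz}. To bring $\Gamma(q,\kappa)$ down to a small $\varepsilon$, a geometric grid needs about $0.183\sqrt\kappa/\varepsilon$ points per decade. For isotropic Gaussian features, $19$ points per decade keep the large-sample gain below one percentage point for all labels, and $18$ do not.

\section{Conclusion}\label{sec7}

We have determined how much a global solution of the bilevel model of \cite{llz} can gain over grid search. For large samples and a direction law with a positive density, the worst-case gain of the fold classifiers is $D_\nu(\varphi)$. Under \eqref{range}, Gaussian features already realize this worst case. For unrestricted distributions, the gain can be close to $1$ at a sample size that does not depend on the budget of the search.

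These are worst-case results, and the examples concern global solutions. They do not show that a local method, such as the relaxation method of \cite{llz}, finds the good values of $C$. The exact worst case for Gaussian features outside the range \eqref{range} remains open.

\end{document}
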